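# RECONVOLUTION OF NONPARAMETRIC DECONVOLUTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A density $g$ is estimated from a sample with density $p=q*g$, and the estimator is convolved back with $q$. We ask whether the result can estimate the probability of every event at the rate $n^{-1/2}$. Uniformly over a Sobolev ball this is impossible, for every error density and every uniformly consistent estimator. When the Fourier transform of $q$ decays regularly, either polynomially or like $\exp(-B|\omega|^\beta)$, we find the order of the smallest loss compatible with a given integrated risk. If $\beta>1$ and the permitted risk is bounded but not too small, the loss is asymptotic to $\sqrt2\,\pi^{-2}(1-1/\beta)\ln\ln n$. A moment bound on $g$ produces a threshold at $\beta=1$. For $\beta>1$, given enough moments of $g$ and $q$, an explicit estimator is both rate optimal and root-$n$ accurate for all events. For $\beta\le1$, root-$n$ accuracy throughout the moment class forces inconsistency.

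*Key words and phrases.* Mixing distribution, plug-in property, Meyer wavelet, Lebesgue constant.

**1. Introduction.** Consider observations

$$X_l=\theta_l+\varepsilon_l,\qquad l=1,\dots,n,\tag{1.1}$$

where all the variables on the right are independent, the $\varepsilon_l$ have a known density $q$ and the $\theta_l$ have an unknown density $g$. The observations have density $p=q*g$, so every estimator $\hat g$ of $g$ comes with a fitted density

$$\hat p=q*\hat g.\tag{1.2}$$

The accuracy of $\hat g$ itself is well understood [see, e.g., Carroll and Hall (1988), Fan (1991, 1993), Butucea and Tsybakov (2008)]. Pensky and Vidakovic (1999) attained the optimal rates of the mean integrated squared error (MISE) with Meyer-type wavelets. In their discussion they form (1.2) from their linear estimator and advise against using it.

The present paper asks whether the fault lies with that estimator or with the problem. The benchmark is the empirical distribution, which estimates the probability of any event with root mean squared error at most $1/(2\sqrt n)$. *Can a good estimator of $g$ do as well, up to a constant, once it is reconvolved?*

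This is a question about the plug-in property of Bickel and Ritov (2003). For direct observations, they showed that a rate optimal density estimator cannot be root-$n$ accurate for the expectations of all bounded functions, although it can be for smaller families such as indicators of quadrants. Söhl and Trabs (2012) established the property in deconvolution for ordinary smooth errors and translates of a sufficiently smooth functional. Related lower bounds on the variance of estimators with small bias were given by Derumigny and Schmidt-Hieber (2023). We know of no earlier treatment of the family of all events in model (1.1).

On the Sobolev classes of Pensky and Vidakovic the answer is negative for every $q$. The main tool is a finite sample reduction of arbitrary estimators to kernel estimators. Under a regularity condition on $q$, it gives the order of the trade-off between the two goals, and in one regime the exact constant. Under moment bounds the answer changes. For regular errors smoother than the Cauchy law, including normal errors, the obstruction found by Bickel and Ritov disappears. The estimator that achieves this is linear and has no data-driven parameters, but no ordinary kernel estimator can replace it.

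Section 2 introduces the criterion and applies it to the Meyer-type estimator. Sobolev classes are treated in Section 3 and moment classes in Section 4. Examples and discussion follow in Sections 5 and 6. All proofs are in the Appendix.

**2. Accuracy of a reconvolved estimator.** Write $\tilde f(\omega)=\mathscr F[f](\omega)=\int e^{-i\omega x}f(x)\,dx$, $\|f\|_r$ for the $L^r$ norm, $\langle f,h\rangle=\int fh$, and $\|g\|_{H^\alpha}^2=\int|\tilde g|^2(1+\omega^2)^\alpha d\omega$. The letters $c,C$ denote positive constants independent of $n$. For fixed positive $\alpha,A_\alpha,A_g$, we use the two classes of densities from Pensky and Vidakovic (1999),

$$\mathscr S_\alpha=\{g:\|g\|_{H^\alpha}\le A_\alpha\},\qquad \mathscr S_\alpha^*=\{g\in\mathscr S_\alpha:\ \sup_\theta|\theta|g(\theta)\le A_g\}.$$

An estimator is any measurable map from $\mathbf R^n$ to real $L^2$; it need not be nonnegative. For a class $\mathscr G$ put

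$$\mathcal R(\hat g,\mathscr G)=\sup_{\mathscr G}\mathbf E\|\hat g-g\|_2^2,\qquad \mathcal E(\hat g,\mathscr G)^2=n\sup_{\mathscr G}\sup_S\mathbf E\Big(\int_S(\hat p-p)\Big)^2,\tag{2.1}$$

where $S$ runs over the bounded Borel sets. Root-$n$ accuracy for all events means $\mathcal E=O(1)$. The definition of $\mathcal E$ also applies to mixing laws $G$ without a density, with $p=q*G$. By integration over level sets, Minkowski's inequality and Fatou's lemma,

$$n\,\mathbf E\langle h,\hat p-p\rangle^2\le4\|h\|_\infty^2\,\mathcal E^2\qquad\text{for every bounded real }h\in L^2.\tag{2.2}$$

Theorems 1 and 2 hold for arbitrary $q$. The other results use the following condition.

CONDITION Q. Let $\Phi(\omega)=\omega^{-\gamma}\exp(-B\omega^\beta)$, where either $B=\beta=0$ and $\gamma>1/2$, or $B,\beta>0$ and $\gamma$ is real. The function $\tilde q$ has no real zeros, and for $\omega\ge1$ it is smooth and satisfies

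$$|\tilde q(\omega)|\ge c\,\Phi(\omega),\qquad|\tilde q^{(j)}(\omega)|\le C_j\,\omega^{j(\beta-1)}\Phi(\omega),\quad j=0,1,\dots.$$

The usual optimal rate of the MISE is $r_n=n^{-2\alpha/(2\alpha+2\gamma+1)}$ if $B=0$, and $r_n=(\ln n)^{-2\alpha/\beta}$ if $B>0$. In the second case we put $t_n=(\ln n/(2B))^{1/\beta}$.

A Meyer-type scaling function is defined by $\tilde\varphi(\omega)=P([\omega-\pi,\omega+\pi])^{1/2}$. Here $P$ is a smooth symmetric probability measure whose support has right endpoint $\tau\in(0,\pi/3]$. With $\phi_n(\omega)=n^{-1}\sum_le^{-i\omega X_l}$, the linear wavelet estimator at level $m$ can be written as

$$\mathscr F[\hat g^{(L)}_n](2^m\omega)=\tilde\varphi(\omega)\sum_{j\in\mathbf Z}\tilde\varphi(\omega+2\pi j)\,\frac{\phi_n(2^m(\omega+2\pi j))}{\tilde q(2^m(\omega+2\pi j))}.\tag{2.3}$$

For supersmooth errors its reconvolution loses a power of $n$, however $m$ is chosen.

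PROPOSITION 1. *Let Condition Q hold with $B>0$, and let $m=m_n$ be any nonrandom sequence with $\mathcal R(\hat g_n^{(L)},\mathscr S_\alpha)=O(1)$. Then*

$$\mathcal E(\hat g_n^{(L)},\mathscr S_\alpha)\ge n^{(1-\kappa^\beta)/2-o(1)},\qquad\kappa=\frac{\pi-\tau}{\pi+\tau}.$$

**3. Asymptotic behavior over Sobolev classes.** For real $L\in L^2$, call $\hat g_L(\theta)=n^{-1}\sum_lL(\theta-X_l)$ a kernel estimator. Its integrated variance is at most $\|L\|_2^2/n$. Let $\mathscr P$ be the set of all probability laws on the line.

THEOREM 1. *Let $q$ be any density, let $n\ge1$, and let $\hat g$ be any estimator with $\mathcal R(\hat g,\mathscr S^*_\alpha)<\infty$. There is a real $L\in L^2$ such that*

$$n^{-1}\|L\|_2^2\le\mathcal R(\hat g,\mathscr S_\alpha^*),\qquad\mathcal E(\hat g_L,\mathscr P)\le\mathcal E(\hat g,\mathscr S_\alpha^*).\tag{3.1}$$

The reason is that $\mathscr S_\alpha^*$ contains mixtures of many widely separated copies of any smooth compactly supported density. With high probability no copy receives two observations. The kernel $L$ is the average response of $\hat g$ to one isolated observation.

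THEOREM 2. *Let $q$ be any density. If $\mathcal R(\hat g_n,\mathscr S_\alpha^*)\to0$, then $\mathcal E(\hat g_n,\mathscr S_\alpha^*)\to\infty$.*

The same statement follows for the larger class $\mathscr S_\alpha$. To measure the loss, let $\mathscr G$ be either class and define

$$\mathcal E_n^*(R)=\inf\{\mathcal E(\hat g,\mathscr G):\ \mathcal R(\hat g,\mathscr G)\le R\},$$

the infimum being over all estimators.

THEOREM 3. *Let Condition Q hold. There is a constant $C_0$ such that, whenever $C_0r_n\le R_n\le1$,*

$$\mathcal E_n^*(R_n)\asymp\begin{cases}\sqrt n\,(nR_n)^{-\gamma/(2\gamma+1)},&\text{if }B=0,\\[2pt] R_n^{-1/2}(\ln n)^{(1-\beta)/(2\beta)}+(\beta-1)_+\ln\ln n,&\text{if }B>0.\end{cases}\tag{3.2}$$

*If, in addition, $\beta>1$ and $R_n^{-1/2}(\ln n)^{(1-\beta)/(2\beta)}=o(\ln\ln n)$, then*

$$\mathcal E_n^*(R_n)\sim\frac{\sqrt2}{\pi^2}\Big(1-\frac1\beta\Big)\ln\ln n.\tag{3.3}$$

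In particular, (3.3) applies to $R_n=C_0r_n$ when $\beta\ge2\alpha+1$.

The two terms in the second line of (3.2) have different origins. Root-$n$ accuracy forces the estimator to pass all frequencies up to the point $T$ where $|\tilde q(T)|\approx n^{-1/2}$. The resulting integrated variance is of order $w=T^{1-\beta}$, the length over which $|\tilde q|$ changes by a constant factor. This is small only if $\beta>1$. In that case, however, the filter must fall from one to zero within a band of width about $w$. Its kernel then resembles the Dirichlet kernel up to distance $1/w$, which brings in the Lebesgue constant $4\pi^{-2}\ln(1/w)$. Averaging over translations to expose this constant is the idea of the Lozinski–Kharshiladze theorem on linear projections [see Cheney (1966)]. Theorem 1 makes it available for nonlinear estimators.

**4. Estimation in the case of bounded moments.** For an integer $k\ge1$, let

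$$\mathscr M_k=\Big\{G\in\mathscr P:\int\theta^{2k}dG\le M\Big\}.$$

Throughout this section $M$ and $A_\alpha$ are large enough that the density $g_0(\theta)=c_k(1+\theta^2)^{-k-1}$ satisfies the inequalities defining $\mathscr M_k$ and $\mathscr S_\alpha$ strictly.

When $X_1$ has moments, the noise in $\phi_n$ is a smooth function of $\omega$. Just above the cutoff, $\phi_n$ is almost pure noise, so it can be used to cancel the noise just below. Let $\beta>1$ and let $T$ be the largest root of

$$n\,\Phi(T)^2=T^{1-\beta}.\tag{4.1}$$

Let $\chi$ equal $1$ on $[0,1]$, $2-u$ on $[1,2]$ and $0$ elsewhere. For $0\le\omega\le T$ and $u=T-\omega$, define

$$\mathscr F[\hat g_n^{(C)}](\omega)=\frac1{n\tilde q(\omega)}\sum_{l=1}^ne^{-i\omega X_l}\Big\{1-\chi(u)+\chi(u)\big(1-e^{-iuX_l}\big)^k\Big\}.\tag{4.2}$$

The transform is zero for $\omega>T$ and is extended to $\omega<0$ by conjugation. The correction is a reflection across $T$, of the kind used by Hestenes (1941) to extend smooth functions. The estimator does not depend on $\alpha$, $A_\alpha$ or $M$.

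THEOREM 4. *Let Condition Q hold with $\beta>1$, and let $\mathbf E\varepsilon_1^{2k}<\infty$.*

(i) *For every $\alpha\le k(\beta-1)$, $\mathcal R(\hat g_n^{(C)},\mathscr S_\alpha\cap\mathscr M_k)=O(r_n)$. No estimator has a better rate on this class.*

(ii) $\mathcal E(\hat g_n^{(C)},\mathscr M_k)=O(1)$.

(iii) *For every $G\in\mathscr M_k$ and every bounded Borel function $h$,*

$$n\,\mathbf E\Big(\int h\,(q*\hat g_n^{(C)})-\frac1n\sum_{l=1}^nh(X_l)\Big)^2\to0.$$

Parts (ii) and (iii) require no smoothness of $G$. A kernel estimator cannot satisfy both (i) and (ii). Indeed, bounded MISE gives $\|L\|_2^2=O(n)$, and the proof of the lower bound in (3.3) uses only this fact and the point mass $G=\delta_0$.

The condition $\beta>1$ cannot be relaxed.

THEOREM 5. *Let Condition Q hold with $\beta\le1$; this includes the case $B=0$.*

(i) *If $\mathcal E(\hat g_n,\mathscr M_k)=O(1)$, then $\liminf_n\mathbf P_{g_0}(\|\hat g_n-g_0\|_2\ge c)>0$ for some $c>0$.*

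(ii) *If $\beta<1$ and merely $\mathcal E(\hat g_n,\mathscr S_\alpha\cap\mathscr M_k)=O(1)$, then for large $n$*

$$\mathcal R(\hat g_n,\mathscr S_\alpha\cap\mathscr M_k)\ge\begin{cases}c\,n^{-(2\alpha-1)/(2\alpha+2\gamma)},&\text{if }B=0,\\ c\,(\ln n)^{(1-\beta-2\alpha)/\beta},&\text{if }B>0.\end{cases}$$

*Both bounds are of larger order than $r_n$.*

**5. Examples.**

EXAMPLE 1. Let $q$ be normal, so that $\beta=2$ and $r_n=(\ln n)^{-\alpha}$. For the Meyer wavelet with $\tau=\pi/3$, Proposition 1 shows that the worst root mean squared error for an event is at least $n^{-1/8-o(1)}$. By Theorem 3,

$$\mathcal E_n^*(C_0r_n)\sim\frac{\ln\ln n}{\sqrt2\,\pi^2}\quad\text{if }\alpha\le\tfrac12,\qquad\mathcal E_n^*(C_0r_n)\asymp(\ln n)^{(2\alpha-1)/4}\quad\text{if }\alpha>\tfrac12.$$

If a moment of $g$ of order $2k\ge2\alpha$ is bounded, the estimator (4.2) has MISE $O(r_n)$ and $\mathcal E=O(1)$.

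EXAMPLE 2. The Cauchy and logistic densities both have $\beta=1$, so $\mathcal E_n^*(R_n)\asymp R_n^{-1/2}$. Theorem 5(i) applies to both. Since the logistic law has all moments, the failure is not caused by heavy tails of the error.

EXAMPLE 3. For the double-exponential density, $B=0$ and $\gamma=2$. Over $\mathscr S_\alpha$, the best uniform accuracy for events that a rate optimal estimator can give is of order $n^{-2/(2\alpha+5)}$. It deteriorates as $\alpha$ grows, because optimality for $g$ then requires a lower cutoff.

**6. Discussion.** The defect noticed by Pensky and Vidakovic has two parts when the error is supersmooth. The polynomial loss belongs to the wavelet. Its transition band is proportional to the cutoff $T$, whereas a band of width $T^{1-\beta}$ attains (3.2). The remaining loss belongs to the problem. Over the full Sobolev ball it is forced by very dispersed densities, which the condition $\sup|\theta|g(\theta)\le A_g$ does not exclude. For $\beta>1$, a moment bound together with the correction (4.2) removes it.

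Three points remain open. We do not claim that the number of moments in Theorem 4 is minimal. For $\beta=1$, we have not decided whether the two goals are compatible when both are required only on $\mathscr S_\alpha\cap\mathscr M_k$. Finally, (4.2) may take negative values, and we do not know whether a nonnegative estimator can have the same properties.

## APPENDIX

Throughout, $T$ is large and $w=T^{1-\beta}$ unless stated otherwise. We use the Carlson–Beurling inequality

$$\|f\|_1\le C\|\tilde f\|_2^{1/2}\|\tilde f'\|_2^{1/2},\tag{A.1}$$

where $\tilde f$ is absolutely continuous with derivative $\tilde f'$. It follows from the Cauchy–Schwarz inequality with weight $a^2+x^2$, on optimizing over $a$.

LEMMA 1. *Under Condition Q,*

$$\int_{T/2}^T|\tilde q|^{-2}\asymp\int_0^{T+w}|\tilde q|^{-2}\asymp\frac w{\Phi(T)^2},\qquad\int_T^\infty\big(|\tilde q|^2+w^2|\tilde q'|^2\big)\le Cw\,\Phi(T)^2.\tag{A.2}$$

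*If $\beta>1$, then also*

$$|\tilde q(T-u)|\ge c\,\Phi(T)e^{cu/w}\ \ (0\le u\le T),\qquad|\tilde q(T+u)|\le C\Phi(T)e^{-cu/w}\ \ (u\ge0).\tag{A.3}$$

PROOF. Formula (A.2) follows from l'Hôpital's rule and $\Phi(T+w)\asymp\Phi(T)$. For (A.3), use $|(T\pm u)^\beta-T^\beta|\ge u/w$. The power of $\omega$ in $\Phi$, and the range $\omega\le1$, are absorbed by taking the constant in the exponent to be at most $B/2$. □

LEMMA 2. *Let $q$ be any density, $K=q*L$ and $\mathcal E\ge\mathcal E(\hat g_L,\{G\})$. For every complex function $\sigma$ with $|\sigma|\le q*G$,*

$$\|K*\sigma\|_1\le4(1+2\mathcal E).\tag{A.4}$$

*If $G=\delta_0$, then almost everywhere*

$$|1-\tilde K|\,|\tilde q|\le2\mathcal E/\sqrt n,\qquad|\tilde K|\le4(1+2\mathcal E).\tag{A.5}$$

PROOF. Put $F_S(x)=\int_SK(y-x)\,dy$, so that $\int_S\hat p=n^{-1}\sum_lF_S(X_l)$. Then

$$\operatorname{Var}F_S(X_1)+n\Big(\int_S(K*p-p)\Big)^2\le\mathcal E^2.\tag{A.6}$$

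Hence $|\int_SK*\sigma|=|\int F_S\sigma|\le\mathbf E|F_S(X_1)|\le1+2\mathcal E$. Taking $S$ inside the sets where the real or imaginary part of $K*\sigma$ has a given sign proves (A.4).

For $G=\delta_0$, (A.6) gives $\|K*q-q\|_1\le2\mathcal E/\sqrt n$, which implies the first part of (A.5). For the second, apply (A.4) to $\sigma(x)=e^{i\omega_0x}q(x)$. This bounds $|\tilde K(\omega)\tilde q(\omega-\omega_0)|$ for almost all $\omega$ and all rational $\omega_0$. Now let $\omega_0\to\omega$. □

The next lemma is a qualitative relative of the result of Green and Konyagin (2009) on indicator functions with small Wiener norm.

LEMMA 3. *Let $F_n$ be continuous functions on $\mathbf T=\mathbf R/\mathbf Z$ whose Fourier coefficients have $\ell^1$ norm at most $C$. Let $Y$ be uniform on $(0,1/2)$. If $F_n(Y)$ converges in law, the limit has connected support.*

PROOF. Write $F_n(y)=\sum_{j\ge1}c_{nj}\exp(2\pi i\lambda_{nj}y)$, with distinct integers $\lambda_{nj}$ and with $|c_{nj}|$ nonincreasing in $j$. Then $|c_{nj}|\le C/j$. Put $\lambda_{n0}=1$, and let $\Lambda$ be the countable group of finitely supported integer sequences $a=(a_j)_{j\ge0}$.

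Pass to a subsequence along which every $c_{nj}$ has a limit $c_j$, and every sum $\sum_ja_j\lambda_{nj}$ is either eventually zero or eventually nonzero. The sequences $a$ of the first kind form a subgroup $\Gamma$. Let $U$ be uniform on $\mathbf T$. Comparison of Fourier coefficients shows that $(\lambda_{nj}U)_{j\ge0}$ converges in law to Haar measure on the annihilator $Z=\Gamma^\perp\subset\mathbf T^\infty$.

The terms of $F_n$ with $j>J$ have total squared $L^2$ norm at most $C^2/J$. Therefore $(U,F_n(U))$ converges in law to $(z_0,F(z))$, where $F(z)=\sum_{j\ge1}c_j\exp(2\pi iz_j)$ is continuous. The limit law of $F_n(Y)$ thus has as its support the closure of $F(Z')$, where $Z'=\{z\in Z:0<z_0<1/2\}$.

It remains to show that $Z'$ is connected. Let $a^0=(1,0,0,\dots)$. The group $Z_0=\{z\in Z:z_0=0\}$ has dual $\Lambda/(\Gamma+\mathbf Za^0)$. If $sa-ra^0\in\Gamma$ with $s\ge1$, then eventually $s\sum_ja_j\lambda_{nj}=r$. Hence $s$ divides $r$ and $a-(r/s)a^0\in\Gamma$. The dual is therefore torsion free, which for a compact abelian group is equivalent to connectedness [Rudin (1962), Section 2.5]. The map $z\mapsto z_0$ from $Z$ onto $\mathbf T$ is open and has connected fibers, so the preimage of an open arc is connected. □

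For any $w>0$, define the de la Vallée Poussin kernel

$$K_{T,w}(x)=\frac{\sin T'x}{\pi x}\cdot\frac{\sin(wx/2)}{wx/2},\qquad T'=T+w/2.$$

Its transform equals $1$ on $[-T,T]$ and falls linearly to $0$ at $\pm(T+w)$.

LEMMA 4. *Let Condition Q hold with $B>0$. As $T\to\infty$, uniformly in $w>0$, in $G\in\mathscr P$ and in real $h$ with $|h|\le1$,*

$$\Big(\int(K_{T,w}*h)^2p\Big)^{1/2}\le\Big(\frac{2\sqrt2}{\pi^2}+o(1)\Big)\ln^+\frac1w+C.\tag{A.7}$$

*For fixed $G$ and $h$, moreover, $\int(K_{T,1}*h-h)^2p\to0$.*

PROOF. Since $p$ is a mixture of translates of $q$, it suffices to treat $p=q$; for the last assertion, use dominated convergence in the mixing variable. Split $\tilde q$ with a smooth cutoff and apply (A.1) to the high-frequency part of $q'$. This shows that $q'\in L^1$, so the numbers $q_j=\sup_{[j,j+1]}q$ are summable.

Write $K_{T,w}(x)=s(x)\sin T'x$. Uniformly in $w$,

$$|s'(x)|\le Cx^{-2},\qquad\int_{|x|>2}|s|\le\frac2\pi\ln^+\frac1w+C.$$

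For $x\in[j,j+1)$, split $h$ into $h_j=h1_{[j-2,j+2]}$ and the remainder. As $\|K_{T,w}*h_j\|_2\le2$, the first parts contribute at most $2(\sum_jq_j)^{1/2}$ to the norm in (A.7). The remainder contributes

$$\int_{|y-j|>2}h(y)s(y-j)\sin T'(y-x)\,dy+O(1)=\rho_j\cos(T'x-\vartheta_j)+O(1).$$

Since $|\sin y|-2/\pi$ has a bounded primitive, integration by parts gives

$$|\rho_j|\le\sup_\vartheta\int_{|y|>2}|s(y)\sin(T'y+\vartheta)|\,dy\le\frac4{\pi^2}\ln^+\frac1w+C.$$

By the Riemann–Lebesgue lemma and dominated convergence,

$$\sum_j\int_j^{j+1}\cos^2(T'x-\vartheta_j)\,q(x)\,dx\le\frac12+\frac12\sum_j\Big|\int_j^{j+1}e^{2iT'x}q(x)\,dx\Big|\to\frac12.$$

This proves (A.7). If $w=1$, then $K_{T,1}*h_j\to h_j$ in $L^2$. On $[j,j+1)$, the function $K_{T,1}*(h-h_j)$ is uniformly bounded and tends to zero pointwise by the Riemann–Lebesgue lemma. Dominated convergence gives the last assertion. □

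PROOF OF PROPOSITION 1. Fix $0<\eta<\tau/2$. For $\omega\in[\pi+\tau-2\eta,\pi+\tau-\eta]$, the function $\tilde\varphi$ is bounded below and only $j=0,-1$ contribute to (2.3). For large $m$, the standard deviation of the term $j=-1$ is negligible compared with that of the term $j=0$. The MISE is therefore at least $cn^{-1}\Phi(2^m(\pi+\tau-2\eta))^{-2}$. Since $\eta$ is arbitrary, $2^m(\pi+\tau)\le(1+o(1))t_n$.

Put $T=(\kappa+\eta)t_n$. For large $n$ we have $2^{-m}T\ge\pi-\tau+\eta$, so $1-\tilde\varphi(2^{-m}T)^2\ge c$. Let $\rho$ be a band-limited density with $\|\rho\|_{H^\alpha}\le A_\alpha/2$, and let $a=cT^{-\alpha}$. The densities $\rho$, $\rho(1+a\cos T\theta)$ and $\rho(1+a\sin T\theta)$ belong to $\mathscr S_\alpha$. For each of them $\|\mathbf E\hat p-p\|_1\le2\mathcal E/\sqrt n$.

The mean of $\hat g_n^{(L)}$ is the wavelet projection $\Pi_mg$. By linearity, $f=\rho e^{iT\theta}$ satisfies

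$$a\|q*(f-\Pi_mf)\|_1\le8\mathcal E/\sqrt n.$$

Evaluate the Fourier transform at $T$. The terms with $j\ne0$ vanish, since either $\tilde\varphi(2^{-m}T)=0$ or $2\pi2^m$ exceeds the bandwidth of $\rho$. Hence $\mathcal E\ge c\sqrt n\,T^{-\alpha}\Phi(T)=n^{\{1-(\kappa+\eta)^\beta\}/2+o(1)}$. Let $\eta\to0$. □

PROOF OF THEOREM 1. Denote the right sides in (3.1) by $R$ and $\mathcal E$. We may assume $\mathcal E<\infty$. In this proof $n$ is fixed and an auxiliary integer $N$ tends to infinity.

*A prior on $\mathscr S^*_\alpha$.* Choose $i_N$ with $s_N=\sum_{i\le i_N}1/i\ge N^3$. For $1\le i\le i_N$ put $\pi_i=1/(is_N)$ and $J_i=[3iN^2,(3i+1)N^2]$. Let the $z_i$ be independent and uniform on $J_i$. Fix a smooth compactly supported density $f$ and a bounded Borel set $S$, and put

$$g_z=\sum_i\pi_if(\cdot-z_i),\qquad S_z=\bigcup_i(z_i+S).$$

For large $N$ the translates are disjoint. Then $\sup|\theta|g_z(\theta)\le5\|f\|_\infty/N$, and $\|g_z^{(j)}\|_2^2\le N^{-3}\|f^{(j)}\|_2^2$ for all $j\ge0$. Thus $g_z\in\mathscr S_\alpha^*$ and $\|g_z\|_2\to0$, uniformly in $z$.

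A sample from $q*g_z$ has the form $X_l=z_{I_l}+\xi_l$, where $I_l$ has law $(\pi_i)$ and $\xi_l$ has density $q*f$. Put $\mu=\mathbf P(\xi_1\in S)$. Then $|\int_{S_z}q*g_z-\mu|\le\mathbf P(|\xi_1|>N)\to0$.

*Conditioning.* Let $J_i^\circ$ be $J_i$ shortened by $N$ at each end. Consider the event that the $I_l$ are distinct, all $|\xi_l|\le N$, and all $X_l\in J^\circ_{I_l}$. Its probability tends to one. Write $\mathbf E^*$ for expectation conditional on it. Since the losses are nonnegative,

$$\mathbf E^*\|\hat g\|_2^2\le R+o(1),\qquad n\,\mathbf E^*\Big(\int_{S_z}\hat p-\mu\Big)^2\le\mathcal E^2+o(1).\tag{A.8}$$

We have $J_i^\circ\subset J_i+\xi$ whenever $|\xi|\le N$. The conditional law therefore has three properties.

- The pair $(I,X)$ is independent of $\xi$, and its law involves neither $f$ nor $S$. Given $I$, the $X_l$ are independent and uniform on $J^\circ_{I_l}$.
- The $\xi_l$ are independent, with law $q*f$ conditioned on $[-N,N]$.
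- Given $(I,X,\xi)$, each $z_i$ with $i\notin\{I_1,\dots,I_n\}$ is uniform on $J_i$.

*The kernel.* Put $L_N(t)=\sum_l\mathbf E^*\hat g(X_l+t)$. This sequence is bounded in $L^2$ and does not depend on $f$ or $S$. The intervals $X_l+[-N,N]$ are disjoint, so the Cauchy–Schwarz inequality gives $\int_{-N}^NL_N^2\le n\,\mathbf E^*\|\hat g\|_2^2$. Along a subsequence, $L_N$ converges weakly to some $L$ with $\|L\|_2^2\le nR$.

Let $v(\theta)=\int_Sq(y-\theta)\,dy$, which belongs to $L^2$. The functions $F_N(x)=\int L_N(t)v(t+x)\,dt$ are uniformly bounded. They converge pointwise to $F(x)=\int_S(q*L)(y-x)\,dy$.

*Averaging.* We have

$$\int_{S_z}\hat p=\sum_l\int\hat g(X_l+t)\,v(t+\xi_l)\,dt+\sum_{i\notin\{I_1,\dots,I_n\}}\int_{z_i+S}\hat p.$$

Take the $\mathbf E^*$-expectation given the order statistics of $\xi$. The first sum becomes $n^{-1}\sum_lF_N(\xi_l)$. The second becomes the constant

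$$b_N=\mathbf E^*\Big\langle\sum_ih_i,\hat p\Big\rangle-\sum_l\mathbf E^*\langle h_{I_l},\hat p\rangle,\qquad h_i(y)=\mathbf P(y\in z_i+S).$$

The $h_i$ have disjoint supports, with $\|h_i\|_\infty\le|S|N^{-2}$ and $\|h_i\|_2\le|S|N^{-1}$. The first term of $b_N$ tends to zero by (2.2), and the second by (A.8). Jensen's inequality in (A.8), followed by dominated convergence, now gives

$$n\,\mathbf E\Big(n^{-1}\sum_lF(\xi_l)-\mu\Big)^2\le\mathcal E^2.$$

This is the required bound for $\hat g_L$, the mixing density $f$ and the set $S$. Any $G\in\mathscr P$ is a weak limit of such densities $f_j$, and then $q*f_j\to q*G$ in $L^1$. Since $F$ is bounded, the inequality passes to $G$. □

PROOF OF THEOREM 2. Suppose that $\mathcal E(\hat g_n,\mathscr S_\alpha^*)\le\mathcal E$ along a subsequence, with $0<\mathcal E<\infty$. Take $L_n$ from Theorem 1 and put $K_n=q*L_n$, so that $\|\tilde L_n\|_2^2=o(n)$.

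Fix $\eta>0$. Where both $|\tilde K_n|>\eta$ and $|1-\tilde K_n|>\eta$, (A.5) gives $|\tilde L_n|\ge\eta^2\sqrt n/(2\mathcal E)$. The measure of this set therefore tends to zero.

Choose $\ell>0$ with $|\tilde q|\ge1/2$ on $[0,\ell]$. The set $\{|\tilde K_n|>1/2\}$ has finite measure, and by (A.5) it contains almost all of $[0,\ell]$ for large $n$. By continuity it fills exactly half of some interval $[T_n,T_n+\ell]$. Consequently, for $Y$ uniform on $(0,1/2)$,

$$\tilde K_n(T_n+2\ell Y)\ \text{ converges in law to }\ \tfrac12(\delta_0+\delta_1).\tag{A.9}$$

Let $\zeta$ be smooth, equal to $1$ on $[0,\ell]$ and supported in $(-\ell/2,3\ell/2)$. If $G$ is the Cauchy law, then $q*G\ge c/(1+x^2)\ge c'|\mathscr F^{-1}[\zeta]|$. By (A.4), the function $k_n$ with transform $\zeta(\omega)\tilde K_n(T_n+\omega)$ satisfies $\|k_n\|_1\le C$. It has fixed bounded spectrum, so also $\|k_n'\|_1\le C$. Hence $\sum_j|k_n(\pi j/\ell)|\le C$.

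Up to a constant factor, these samples are the Fourier coefficients of the $2\ell$-periodic extension of $\tilde k_n$. Lemma 3 now contradicts (A.9). □

PROOF OF THEOREM 3. It suffices to prove the upper bounds on $\mathscr S_\alpha$ and the lower bounds on $\mathscr S_\alpha^*$. For a constant $\eta>0$, let $T$ be the largest root of

$$w\,\Phi(T)^{-2}=\eta nR_n.\tag{A.10}$$

If $B=0$, then $T=(\eta nR_n)^{1/(2\gamma+1)}$. If $B>0$, then $T\sim t_n$. In both cases $\sqrt n\,\Phi(T)=(w/(\eta R_n))^{1/2}$ has the order of (3.2) without the term $\ln\ln n$.

*The upper bounds.* Put $K=K_{T,w}$ and $\tilde L=\tilde K/\tilde q$. By (A.2),

$$\mathcal R(\hat g_L,\mathscr S_\alpha)\le(2\pi)^{-1}A_\alpha^2T^{-2\alpha}+C\eta R_n.$$

This is at most $R_n$ if we choose first $\eta$ small and then $C_0$ large. By (A.1) and (A.2),

$$\|K*p-p\|_1\le\|K*q-q\|_1\le C\Phi(T).$$

It remains to bound the variance of $F_S(X_1)$, where $F_S=K*1_S$. If $B=0$, then $w=T$ and $|F_S|\le\|K_{1,1}\|_1$. If $B>0$, write $F_S=(1+K*h)/2$ with $h=2\cdot1_S-1$ and apply Lemma 4. In either case,

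$$\mathcal E(\hat g_L,\mathscr P)\le C\sqrt n\,\Phi(T)+\Big(\frac{\sqrt2}{\pi^2}+o(1)\Big)\ln^+\frac1w+C.$$

For $\beta\le1$ we have $w\ge1$, and the first term dominates. For $\beta>1$ we have $\ln(1/w)\sim(1-1/\beta)\ln\ln n$. This proves all the upper bounds.

*The first lower bound.* By Theorem 1, it suffices to consider a kernel $L$ with $\|L\|_2^2\le nR_n$. Put $K=q*L$ and $\mathcal E=\mathcal E(\hat g_L,\{\delta_0\})$. Now take $\eta$ large in (A.10). If $|\tilde q|\ge4\mathcal E/\sqrt n$ throughout $[T/2,T]$, then $|\tilde K|\ge1/2$ there by (A.5). By (A.2), this gives $\|L\|_2^2\ge c\eta nR_n$, a contradiction. Hence $\mathcal E\ge c\sqrt n\,\Phi(T)$.

*The second lower bound.* Let $\beta>1$. We use only $\|L\|_2^2=O(n)$, and we may assume $\mathcal E\le\ln\ln n$. Redefine $T$ by $\Phi(T)=n^{-1/2}$, and put $\delta=w\ln^2T$. By (A.3) and (A.5),

$$\int_{|\omega|\le T-\delta}|1-\tilde K|^2\le CT\mathcal E^2e^{-c\ln^2T},\qquad\int_{|\omega|\ge T+\delta}|\tilde q\tilde L|^2\le Ce^{-c\ln^2T}.$$

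On the remaining set, of measure $4\delta$, (A.5) gives $|\tilde K|\le C\ln T$. Thus, with $b=1/(w\ln^4T)$,

$$\int\Big(K(x)-\frac{\sin Tx}{\pi x}\Big)^2dx\le\frac Cb.\tag{A.11}$$

Put $a=\ln T$ and $S=\{y:2a\le|y|\le b,\ \sin T|y|>0\}$. For $|x|\le a$ and $y\in S$, we have $|(y-x)^{-1}-y^{-1}|\le2a/y^2$. Together with (A.11) and the Cauchy–Schwarz inequality, this gives, uniformly for $|x|\le a$,

$$F_S(x)=\int_S\frac{\sin T(y-x)}{\pi y}\,dy+O(1)=\lambda\cos Tx+O(1).$$

The coefficient of $\sin Tx$ vanishes because $S$ is symmetric. The other coefficient is

$$\lambda=\frac2\pi\int_{2a}^b\frac{(\sin Ty)_+}y\,dy=\frac2{\pi^2}\ln\frac b{2a}+O(1)\sim\frac2{\pi^2}\Big(1-\frac1\beta\Big)\ln\ln n.$$

By the Riemann–Lebesgue lemma, $\inf_r\int_{-a}^a(\cos Tx-r)^2q(x)\,dx\to1/2$. Hence (A.6) yields $\mathcal E^2\ge\operatorname{Var}F_S(\varepsilon_1)\ge(1/2-o(1))\lambda^2$. This completes the proof of (3.2) and (3.3). □

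PROOF OF THEOREM 4. Here $T\sim t_n$, $w\to0$ and $n\Phi(T)^2=w$. Expanding the power in (4.2), we find that $b=\mathscr F[\mathbf E\hat p-p]$ is given by

$$b(\omega)=\begin{cases}\chi(u)\displaystyle\sum_{j=1}^k\binom kj(-1)^j\,\tilde p\big(T+(j-1)u\big),&0\le\omega\le T,\\ -\tilde p(\omega),&\omega>T.\end{cases}\tag{A.12}$$

This function is continuous at $T$ and involves $\tilde p$ only on $[T,\infty)$.

*Part* (i). The expression in braces in (4.2) is bounded in modulus by $|uX_l|^k$ for $u\le1$, and by $(2u)^k$ for $u\ge1$. By (A.3), the integrated variance is at most

$$\frac C{n\Phi(T)^2}\int_0^\infty u^{2k}e^{-2cu/w}du\le Cw^{2k}.$$

Put $s=\sup_{\omega\ge T}|\tilde g(\omega)|$. By (A.12) and (A.3), the integrated squared bias is at most $CT^{-2\alpha}+Cws^2$. On any interval $I$ of length $\ell$, Taylor's formula and the equivalence of norms on polynomials give

$$\sup_I|\tilde g|\le C\big(\ell^{-1/2}\|\tilde g\|_{L^2(I)}+\ell^{2k}\|\tilde g^{(2k)}\|_\infty\big).$$

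The last norm is at most $M$. Taking $\ell=\sqrt w$, we obtain $ws^2\le C(\sqrt w\,T^{-2\alpha}+w^{2k+1})$. The MISE is therefore $O(T^{-2\alpha}+T^{-2k(\beta-1)})=O(r_n)$.

For the lower bound, let $\varphi$ be a Meyer-type scaling function with $\tilde\varphi\in C^\infty$, and let $f(\theta)=\varphi(\theta)\cos(3t_n\theta)$. For small $c$, both $g_0$ and $g_0+ct_n^{-\alpha}f$ belong to the class. Their squared distance is of order $r_n$. By (A.1), $\|q*f\|_1\le n^{-3^\beta/2+o(1)}=o(1/n)$. The total variation distance between the laws of the two samples thus tends to zero, so the minimax risk is at least $cr_n$.

*Parts* (ii) *and* (iii). On $\mathscr M_k$ we have $|\tilde p|\le|\tilde q|$ and $|\tilde p'|\le|\tilde q'|+C|\tilde q|$. By (A.12) and (A.2), $\|b\|_2\le C\Phi(T)$ and $\|b'\|_2\le Cw^{-1/2}\Phi(T)$. Hence (A.1) gives

$$\sqrt n\,\|\mathbf E\hat p-p\|_1\le Cw^{1/4}\to0.\tag{A.13}$$

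Let $|h|\le1$ and put $m_x(u)=\chi(u)(1-e^{-iux})^k$. Fourier inversion of (4.2) shows that

$$\int h\hat p=\frac1n\sum_l\big\{K_{T-2,1}*h(X_l)+\varrho_T(X_l)\big\},$$

where

$$\varrho_T(x)=\frac1\pi\operatorname{Re}\int h(x+y)e^{iTy}\tilde m_x(y)\,dy.$$

The function $m_x$ vanishes at $0$, is supported in $[0,2]$ and has Lipschitz constant at most $C(1+|x|)$. By (A.1), $|\varrho_T(x)|\le C(1+|x|)^{1/2}$. Since $m_x$ does not depend on $T$, the Riemann–Lebesgue lemma gives $\varrho_T(x)\to0$ for every $x$.

By Lemma 4, the summands therefore have second moments bounded uniformly in $h$ and in $G\in\mathscr M_k$. For fixed $h$ and $G$, they converge in mean square to $h(X_l)$. Together with (A.13), these two facts give (ii) and (iii). □

PROOF OF THEOREM 5. *The perturbations.* Take $\varphi$ as in the previous proof and an integer $d$ with $1\le d\le\max(1,w/10)$. Put

$$f_j(\theta)=\varphi(d\theta-j)\cos T\theta\quad(1\le j\le d),\qquad f_u=\sum_ju_jf_j,\quad u\in\{-1,1\}^d.$$

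The spectra of these functions lie in $\{||\omega|-T|\le4\pi d/3\}$. Hence $\int f_j=0$ and $\langle f_i,f_j\rangle=\delta_{ij}/(2d)$. The rapid decay of $\varphi$ gives $\sum_j|f_j|\le Cg_0$.

On $\{||\omega|-T|\le5d\}$ we have $|\tilde q|\asymp\Phi(T)$ and $|\tilde q^{(i)}|\le C_id^{-i}\Phi(T)$. Also $p_0=q*g_0\ge cg_0$. Plancherel's identity therefore gives

$$\int\frac{(q*f_j)^2}{p_0}\le C\int\big(1+(x-j/d)^{2k+2}\big)(q*f_j)^2(x)\,dx\le\frac{C\Phi(T)^2}d.\tag{A.14}$$

Let $\zeta$ be smooth, equal to $1$ on $[-4\pi/3,4\pi/3]$ and supported in $[-5,5]$. By (A.1), the function with transform $\zeta((|\omega|-T)/d)/\tilde q(-\omega)$ has $L^1$ norm at most $C/\Phi(T)$. Its convolution $h_u$ with $f_u$ satisfies $\|h_u\|_\infty\le C/\Phi(T)$. Moreover, $\langle h_u,q*f\rangle=\langle f_u,f\rangle$ for all $f\in L^2$.

Put $g_u=g_0+af_u$. If $a\le a_0$, with $a_0$ small, then $g_u\ge g_0/2$ and $g_u\in\mathscr M_k$. If $a=cT^{-\alpha}$, with $c$ small, then also $g_u\in\mathscr S_\alpha$. We take $a=a_0$ in part (i) and $a=cT^{-\alpha}$ in part (ii). In both cases we define $T$ by $na^2\Phi(T)^2=C_1$. Since $\mathcal E$ is bounded, (2.2) applied to $h_u$ shows that, for a sufficiently large constant $C_1$,

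$$\mathbf E_u\big(\langle\hat g_n-g_0,f_u\rangle-a/2\big)^2=\mathbf E_u\langle\hat g_n-g_u,f_u\rangle^2\le a^2/64.\tag{A.15}$$

*Part* (i). Take $d=1$ and $u=1$. By (A.15) and Chebyshev's inequality, the event $\|\hat g_n-g_0\|_2\ge a_0/4$ has probability at least $3/4$ under $g_u$. By (A.14), the likelihood ratio of the sample has second moment at most $(1+C/n)^n\le e^C$ under $g_0$. By the Cauchy–Schwarz inequality, the event has probability at least $(3/4)^2e^{-C}$ under $g_0$.

*Part* (ii). Take $d=\lfloor w/10\rfloor$, which tends to infinity. Let $u$ be uniform on $\{-1,1\}^d$, and put $Y_j=\langle\hat g_n-g_0,f_j\rangle$. By (A.15), $\sum_j\mathbf E\,u_jY_j\ge a/4$.

If $u$ and $u'$ differ only in coordinate $j$, (A.14) bounds the $\chi^2$ divergence between the laws of the two samples by $(1+C/(nd))^n-1\le C'/d$. Hence $|\mathbf E_uY_j-\mathbf E_{u'}Y_j|\le C(\mathbf E_uY_j^2/d)^{1/2}$. Averaging over $u$, summing over $j$ and using Bessel's inequality, we obtain

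$$\frac a4\le C\Big(\mathbf E\sum_jY_j^2\Big)^{1/2}\le C\Big(\frac{\mathbf E\|\hat g_n-g_0\|_2^2}{2d}\Big)^{1/2}.$$

Since $\|g_u-g_0\|_2^2=a^2/2$ and $d\to\infty$, the maximal risk is at least $ca^2d\asymp T^{1-\beta-2\alpha}$. Finally, $T\asymp n^{1/(2\alpha+2\gamma)}$ if $B=0$, and $T\sim t_n$ if $B>0$. □

## REFERENCES

BICKEL, P. J. and RITOV, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31** 1033–1053.

BUTUCEA, C. and TSYBAKOV, A. B. (2008). Sharp optimality in density deconvolution with dominating bias. I. *Theory Probab. Appl.* **52** 24–39.

CARROLL, R. J. and HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

CHENEY, E. W. (1966). *Introduction to Approximation Theory*. McGraw-Hill, New York.

DERUMIGNY, A. and SCHMIDT-HIEBER, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

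FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

FAN, J. (1993). Adaptively local one-dimensional subproblems with application to a deconvolution problem. *Ann. Statist.* **21** 600–610.

GREEN, B. and KONYAGIN, S. (2009). On the Littlewood problem modulo a prime. *Canad. J. Math.* **61** 141–164.

HESTENES, M. R. (1941). Extension of the range of a differentiable function. *Duke Math. J.* **8** 183–192.

PENSKY, M. and VIDAKOVIC, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.* **27** 2033–2053.

RUDIN, W. (1962). *Fourier Analysis on Groups*. Interscience, New York.

SÖHL, J. and TRABS, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. *Electron. J. Statist.* **6** 2486–2518.
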